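# The Infinitely Nested Dirichlet Process

Claude

*Autonomous unpublished manuscript*

The nested Dirichlet process uses one Dirichlet process (DP) as the baseline of another, and this step can be repeated for each further level of a study. We ask whether any randomness survives when it is repeated indefinitely. Suppose that the precisions $\alpha_n$ are bounded away from 0, the innermost baseline is not a point mass, and the parameter space has a bounded, complete, separable metric. Averages over the units at any fixed level then become deterministic as the depth grows. The nested Wasserstein distance between two independent draws converges to a constant, and we show that this constant is positive if and only if $\sum_n W_1\cdots W_n\log(1+\alpha_{n+1})<\infty$ almost surely, where the $W_n\sim\mathsf{beta}(1,\alpha_n)$ are independent. This is a counterpart, for random and unequal weights, of Vershik's condition in the theory of filtrations. For constant precision we also find the limiting error of the best $N$-point approximation to the prior, which follows a Gaussian profile in $\log\log N$. In that case every fixed truncation level fails at large depth.

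KEY WORDS: Hierarchical model; Noncentered parameterization; Nonparametric Bayes; Standard filtration; Stick-breaking prior; Wasserstein distance.

## 1. INTRODUCTION

The Dirichlet process (DP; Ferguson 1973) can be defined on any complete and separable metric space, including a space of probability measures. Rodríguez, Dunson, and Gelfand (2008; hereafter RDG) used this fact to construct the nested DP (NDP), a prior that clusters centers according to their outcome distributions while clustering subjects within centers. In their rejoinder they observed that patients, hospitals, and states can all be clustered at once by nesting a third time.

Deeper structures have mostly been studied through the partitions that they induce, as in the nested Chinese restaurant process (Blei, Griffiths, and Jordan 2010) and occupancy schemes for cascades (Bertoin 2008). The random measures themselves are commonly compared by iterating the Wasserstein distance (Nguyen 2016; Catalano and Lavenant 2024; Nguyen and Wei 2026), with the number of levels held fixed.

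Infinite towers of measures appear in a different literature. Vershik (1995) introduced the iterated distance to classify decreasing sequences of σ-algebras, and he discovered that it need not tend to 0 even when the tail σ-algebra is trivial. In the basic example, known as the split-words process, each unit at level $n$ consists of $r_n$ independent subunits of equal weight (Smorodinsky 1998; Émery and Schachermayer 2001). The sequences $(r_n)$ for which the distance vanishes were determined by Vershik (1995), Heicklen (1998), and Ceillier (2012).

Our question is whether a DP can be nested indefinitely and still produce different clusters at the top. Each new level averages over the one below, which suggests that all draws from a very deep prior are nearly the same. We show that this is false for every constant precision, and we give a necessary and sufficient condition for all precisions bounded away from 0 (Theorem 1). We know of no earlier exact criterion for a tower with random, unequal weights. Replacing $r_n$ in the known criterion by either of the usual effective numbers of atoms gives the wrong answer. For constant precision we also determine how the error of a finite approximation depends on its size (Theorem 2).

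Section 2 reviews the NDP and the nested distance. Section 3 defines the infinitely nested process and states the criterion. Section 4 treats finite approximations, Section 5 gives examples, and Section 6 contains closing remarks. Proofs are in the appendixes.

## 2. THE NESTED DIRICHLET PROCESS

Let $(\Theta,d_0)$ be a complete and separable metric space with $d_0\le1$. Put $\mathbf P_0=\Theta$, and let $\mathbf P_n$ be the set of Borel probability measures on $\mathbf P_{n-1}$. The *nested Wasserstein distance* on $\mathbf P_n$ is
$$d_n(x,y)=\inf_\gamma\int d_{n-1}\,d\gamma,$$
where $\gamma$ ranges over couplings of $x$ and $y$. Each $(\mathbf P_n,d_n)$ is complete and separable, $d_n\le1$ metrizes the weak topology, and optimal couplings can be chosen measurably (Villani 2009, cor. 5.22 and thms. 6.9 and 6.18).

Given a probability measure $H$ on $\Theta$ and precisions $\alpha_1,\alpha_2,\ldots$, define
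$$\nu_0=H,\qquad \nu_n=\mathsf{DP}(\alpha_n\nu_{n-1}).$$
Thus $\nu_n$ is a distribution on $\mathbf P_n$. The NDP is $\nu_2$, and the prior in RDG's rejoinder is $\nu_3$. Throughout we assume that
$$H\text{ is not a point mass},\qquad a:=\inf_n\alpha_n>0. \tag{1}$$

A draw from $\nu_n$ has the form $\sum_i w_i\delta_{x_i}$, where the $x_i$ are iid from $\nu_{n-1}$ and independent of the stick-breaking weights $w_i$ (Sethuraman 1994). If atom $i$ is selected with probability $w_i$, then the weight of the selected atom is $\mathsf{beta}(1,\alpha_n)$. Let $W_1,W_2,\ldots$ be independent copies of these size-biased weights, and write
$$\Pi_n=W_1\cdots W_n,\qquad L_n=-\log\mathbb E(W_{n+1})=\log(1+\alpha_{n+1}),$$
$$h_n=-\mathbb E(\log W_n)=\psi(1+\alpha_n)-\psi(1),$$
where $\Pi_0=1$ and $\psi$ is the digamma function. Then $\Pi_n$ is distributed as the mass of the bottom-level cluster containing a randomly chosen subject.

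## 3. THE INFINITELY NESTED DIRICHLET PROCESS

### 3.1 Definition and Basic Properties

The mean of a draw from $\nu_n$ is $\nu_{n-1}$. By Kolmogorov's extension theorem there is a sequence $(X_n)_{n\ge0}$, unique in distribution, such that
$$X_n\sim\nu_n,\qquad X_{n-1}\mid X_n,X_{n+1},\ldots\sim X_n.$$
We call it the *infinitely nested DP*. One may think of $X_0$ as describing a patient, $X_1$ the patient's hospital, $X_2$ the hospital's state, and so on.

Iterating the variance formula for the DP gives, for square-integrable $f$ and $k<n$,
$$\mathbb V\big(\mathbb E\{f(X_k)\mid X_n\}\big)=\frac{\mathbb V(f(X_k))}{\prod_{j=k+1}^n(1+\alpha_j)}. \tag{2}$$
Hence the average of $f$ over the level-$k$ units of $X_n$ becomes deterministic as $n\to\infty$. By the Markov property, the tail σ-algebra of $(X_n)$ is trivial.

Let $(X_n')$ be an independent copy of the process. Then $D_n=d_n(X_n,X_n')$ is distributed as the distance between two distinct top-level clusters under $\nu_{n+1}$. Define
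$$S=\sum_{n=1}^\infty W_1\cdots W_n\log(1+\alpha_{n+1}).$$
By the zero–one law, $S$ is almost surely finite or almost surely infinite.

**Theorem 1.** Under (1), $\mathbb E(D_n)$ decreases to a constant $\Delta$, and $D_n\to\Delta$ almost surely. Moreover,
$$\Delta>0\quad\Longleftrightarrow\quad S<\infty\ \text{ almost surely}.$$

We say that the process *collapses* if $\Delta=0$. Whether it collapses does not depend on $H$ or $d_0$. For constant precision $\mathbb E(S)<\infty$, so distinct top-level clusters remain a fixed distance apart, although by (2) their averages at each fixed level agree in the limit.

The series has a simple reading. A unit at level $n+1$ has enough subunits to average out a description of length about $L_n$. Describing all bottom-level clusters of mass at least $m$ within a subunit takes a length of order at most $1/m$, up to factors polynomial in $n$. A subject's cluster can thus be averaged out at that level when $\Pi_nL_n$ is large. Collapse occurs when this happens to almost every subject at some level, which may vary between subjects.

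### 3.2 An Alternative Characterization of Collapse

Hierarchical models are often written in noncentered form, as functions of independent variables (Papaspiliopoulos, Roberts, and Sköld 2007). Say that the process has a *noncentered representation* if it can be realized as
$$X_k=g_k(U_k,U_{k+1},\ldots),\qquad k\ge0,$$
with the $g_k$ measurable and the $U_k$ iid uniform, in such a way that $X_{k-1}\mid U_k,U_{k+1},\ldots\sim X_k$. Every finite hierarchy has such a representation. In Vershik's terminology, the requirement is that the filtration of the process be *standard*.

**Proposition 1.** Under (1), a noncentered representation exists if and only if $\Delta=0$, that is, if and only if $S=\infty$ almost surely.

The equivalence with $\Delta=0$ is a form of Vershik's general criterion (see Janvresse, Laurent, and de la Rue 2015, lemma 2.5), and Appendix A includes a proof for completeness. For constant precision, the process therefore has a trivial tail but cannot be generated level by level from independent noise.

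### 3.3 Comparison With Equally Weighted Hierarchies

Replace the DP at level $n$ by the empirical distribution of $r_n\ge2$ independent draws, and let $H$ be uniform on a finite set with at least two points. The split-words theorem states that this hierarchy is nonstandard exactly when
$$\sum_n\frac{\log r_{n+1}}{r_1\cdots r_n}<\infty; \tag{3}$$
see Ceillier and Leuridan (2014) for its history. With equal weights, optimal couplings can be taken to be permutations, which can be counted, and all bottom-level units have the same mass.

Neither feature holds for the DP. Couplings split infinitely many atoms, and the masses spread over many orders of magnitude. Our lower bound retains the idea of opposing an exponential moment to the freedom available to a coupling, and applies it separately at every scale of mass. Our upper bound retains the idea, used by Heicklen and Ceillier, of grouping a large number of subunits by type. It combines this with a description whose length is shared among atoms in proportion to their weights.

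## 4. FINITE APPROXIMATIONS

For real $N\ge1$, the error of the best $N$-point approximation to $\nu_n$ is
$$e_n(N)=\inf\big\{\mathbb E\,d_n(X_n,\mathcal C):\ \mathcal C\subset\mathbf P_n,\ 1\le|\mathcal C|\le N\big\}.$$
Its behavior in $n$ is closely related to the scaled entropy of Vershik and Gorbulsky (2007). Because $\mathbb E\,d_{n+1}(X_{n+1},\delta_y)=\mathbb E\,d_n(X_n,y)$, the sequence $e_n(1)$ decreases to a limit $\rho$. Also $e_n(1)\le\mathbb E(D_n)\le2e_n(1)$, so $\Delta/2\le\rho\le\Delta$.

**Theorem 2.** Assume (1) and $\alpha_n=\alpha$ for all $n$, so that $\rho>0$. Put $h=\psi(1+\alpha)-\psi(1)$ and $\sigma^2=\psi'(1)-\psi'(1+\alpha)$. If $N_n>1$ and
$$\frac{\log\log N_n-nh}{\sigma\sqrt n}\to t\in[-\infty,\infty],$$
then
$$e_n(N_n)\to\rho\,\{1-\Phi(t)\},$$
where $\Phi$ is the standard normal distribution function.

For $\alpha=1$, the value in RDG's simulations, $h=\sigma=1$. A list of $\exp(e^{.99n})$ candidate populations is then asymptotically no better than a single one, whereas a list of $\exp(e^{1.01n})$ gives vanishing error.

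Computation for the NDP uses truncated stick-breaking (Ishwaran and James 2001; RDG, app. B). Let $\nu_n^K$ be the prior obtained by setting the $K$th stick-breaking fraction to 1 at every level.

**Corollary 1.** Assume (1) and $\alpha_n=\alpha$ for all $n$.

(a) For every fixed $K$ and any couplings of $X_n\sim\nu_n$ with $X_n^K\sim\nu_n^K$,
$$\liminf_{n\to\infty}\mathbb E\,d_n(X_n,X_n^K)\ge\rho.$$

(b) Suppose that $m_n\ge1$ binary outcomes are observed, having any joint distribution with $X_n$, and that $(\log m_n-nh)/\sqrt n\to-\infty$. Then the Bayes risk for estimating $X_n$ under the loss $d_n$ tends to $\rho$, as it does with no data.

The bound in (a) does not improve with $K$. The effect is one of depth alone: the natural coupling has error at most $n\{\alpha/(1+\alpha)\}^K$, so a suitable $K$ of order $\log n$ avoids it.

## 5. ILLUSTRATIONS

In the examples we use the bound
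$$\mathbb P\big(|\log\{(1+\alpha_k)W_k\}|>s\big)\le2e^{-s}, \tag{4}$$
which follows from $\mathbb E\{(1+\alpha_k)W_k\}=1$ and $\mathbb P(W_k\le u)\le(1+\alpha_k)u$.

### 5.1 Rapidly Growing Precisions

Large precisions make each draw close to its baseline, but collapse requires extremely fast growth. If $\alpha_{n+1}\le e^{\alpha_n}$ for all $n$, then $L_n\le1+\alpha_n$ and $\mathbb E(\Pi_nL_n)\le(1+a)^{-(n-1)}$. The process does not collapse.

If $\alpha_1=1$ and $\alpha_{n+1}=\exp(\alpha_n^2)$, then it does. Indeed, (4) and the Borel–Cantelli lemma bound $\Pi_n$ below by a positive random multiple of $(n!)^{-2}\prod_{k\le n}(1+\alpha_k)^{-1}$. Because $L_n\ge\alpha_n^2$, we obtain $\Pi_nL_n\to\infty$.

### 5.2 The Critical Window

Suppose that, for some real $c$,
$$\log\log(1+\alpha_{n+1})=\sum_{k=1}^nh_k-\{c+o(1)\}\sqrt{n\log\log n}.$$
Then $\alpha_n\to\infty$ and $\mathbb V(\log W_n)\to\pi^2/6$. By (4), Kolmogorov's law of the iterated logarithm applies after truncating $\log\{(1+\alpha_k)W_k\}$ at $\pm2\log k$. It gives
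$$\limsup_{n\to\infty}\frac{\log(\Pi_nL_n)}{\sqrt{n\log\log n}}=\frac{\pi}{\sqrt3}-c\quad\text{almost surely}.$$
The process therefore collapses if $c<\pi/\sqrt3$ and does not if $c>\pi/\sqrt3$.

Neither natural comparison with equal weights finds this threshold. Matching entropies by $r_k=\lceil e^{h_k}\rceil$ makes (3) hold for every $c>0$. Matching the probability of a tie by $r_k=\lceil1+\alpha_k\rceil$ makes (3) fail for every $c$, because $h_k-\log r_k$ tends to Euler's constant.

## 6. DISCUSSION

For precisions bounded away from 0, a single random series decides whether repeated nesting destroys the randomness of a DP. With constant precision it does not, and approximating the prior accurately requires a number of points that is doubly exponential in the depth.

Propositions B.1 and C.1 hold for arbitrary weight distributions, including the stick-breaking extensions proposed by RDG and their discussants. For example, if $H$ is nonatomic and all levels use one weight distribution with finite positive entropy, then Proposition C.1 with geometric $b_k$ excludes collapse. We have not evaluated $\Delta$ or $\rho$, and Theorem 1 does not cover precisions with $\inf_n\alpha_n=0$.

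## APPENDIX A: PRELIMINARIES

A *joint descent* from level $n$ is a Markov chain $(X_k,Y_k)$, $k=n,\ldots,0$, whose transition from $(x,y)\in\mathbf P_k^2$ is a measurably chosen coupling of $x$ and $y$. As $k$ decreases, $d_k(X_k,Y_k)$ is a submartingale. It is a martingale under the *optimal descent*, which uses optimal couplings.

We often use the fact that $(X_{j+k})_{k\ge0}$ is an infinitely nested DP with base space $\mathbf P_j$, baseline $\nu_j$, and precisions $\alpha_{j+1},\alpha_{j+2},\ldots$. We call this *shifting by $j$*. Shifting does not affect the convergence of $S$.

*Convergence of $D_n$.* Let $\mathcal G_n=\sigma(X_j,X_j':j\ge n)$. The product coupling shows that $D_n\le\mathbb E(D_k\mid\mathcal G_n)$ for $k\le n$. Thus $\mathbb E(D_n)$ decreases to some $\Delta$, and the bounded reversed submartingale $D_n$ converges almost surely to a variable $D_\infty$ with mean $\Delta$.

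By (2), $\mathbb E\{f(X_k,X_k')\mid\mathcal G_n\}\to\mathbb Ef(X_k,X_k')$ in $L^2$ when $f$ is a product of bounded functions of its two arguments. By linearity and density, this holds for every bounded $f$. Hence $D_\infty\le\mathbb E(D_k)$ for each $k$, and so $D_\infty=\Delta$. ∎

The next lemma allows us to ignore polynomial factors in the main estimates.

**Lemma A.1.** If $S<\infty$ almost surely, then $n^q\Pi_nL_n\to0$ almost surely for every $q$. Otherwise, $\sup_nn^{-q}\Pi_nL_n=\infty$ almost surely for every $q$.

*Proof.* Write $W_k=1-\exp(-\xi_k/\alpha_k)$, with the $\xi_k$ iid standard exponential. Define $W_k'$ and $\Pi_n'$ by replacing $\xi_k$ with $(1+k^{-2/3})\xi_k$. The laws of $W_k$ and $W_k'$ are equivalent and have squared Hellinger distance $O(k^{-4/3})$. This is summable, so the laws of the two sequences are equivalent (Kakutani 1948).

The function $g(u)=u/(e^u-1)$ is decreasing, so
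$$\log\frac{W_k'}{W_k}=\int_1^{1+k^{-2/3}}g(s\xi_k/\alpha_k)\frac{ds}{s}\ge\tfrac12k^{-2/3}g(2\xi_k/a).$$
By the strong law there is a $c>0$ such that, almost surely, $\Pi_n'\ge\exp(cn^{1/3})\Pi_n$ for all large $n$.

The event $\{\sup_n\Pi_nL_n<\infty\}$ has probability 0 or 1. If it has probability 1, then equivalence gives $\sup_n\Pi_n'L_n<\infty$ almost surely. Hence $\Pi_nL_n=O(\exp(-cn^{1/3}))$ and $S<\infty$. If it has probability 0, then $S=\infty$ and $\sup_nn^{-q}\Pi_n'L_n=\infty$ almost surely. Equivalence transfers the last statement to $\Pi_n$. ∎

*Proof of Proposition 1.* We prove the equivalence with $\Delta=0$; the rest is Theorem 1. Suppose that a representation exists. Construct $X'$ with the same $U_0,\ldots,U_{n-1}$ as $X$ and independent copies of the remaining variables. Then $X_n$ and $X_n'$ are independent. For $k\le n$, given all variables with index at least $k$, the pair $(X_{k-1},X_{k-1}')$ is a coupling of $X_k$ and $X_k'$. Therefore
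$$\Delta\le\mathbb E(D_n)\le\mathbb E\,d_0(X_0,X_0').$$
The right side tends to 0 as $n\to\infty$, because $X_0$ is a limit in probability of functions of finitely many $U_k$.

Conversely, let $\Delta=0$. Choose $n_1<n_2<\cdots$ and $y_i\in\mathbf P_{n_i}$ with $\mathbb E\,d_{n_i}(X_{n_i},y_i)\le2^{-i}$. Let $Y^i$ be the chain started at $Y^i_{n_i}=y_i$ with transitions $Y^i_{k-1}\sim Y^i_k$. By optimal descent, the law of $Y_k^i$ is within $2^{-i}$ of $\nu_k$ in $d_{k+1}$.

Generate these chains successively, with a fresh uniform variable for each step. Run $Y^{i+1}$ freely down to level $n_i$. After that, draw $Y_{k-1}^{i+1}$ from its conditional law given $Y_{k-1}^i$ under the optimal coupling of $Y_k^i$ and $Y_k^{i+1}$. Let $U_k$ encode all the uniform variables used to produce values at level $k$. By induction on $i$, the law of $Y^i_{k-1}$ given $U_k,U_{k+1},\ldots$ is $Y_k^i$. For $k\le n_i$,
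$$\mathbb E\,d_k(Y_k^i,Y_k^{i+1})=\mathbb E\,d_{n_i}(y_i,Y_{n_i}^{i+1})\le2^{-i}+2^{-i-1}.$$
Thus $Y_k^i$ converges almost surely to a function of $U_k,U_{k+1},\ldots$ with law $\nu_k$. The conditional laws pass to the limit on bounded Lipschitz test functions, which gives the representation. ∎

## APPENDIX B: AN UPPER BOUND

In Propositions B.1 and C.1 the weights at level $k$ may have any distribution, provided that they sum to 1 and are independent of the iid atoms. The quantities $W_k$, $\Pi_k$, $L_k$, and $h_k$ are defined from the size-biased weights, as in Section 2.

**Proposition B.1.** For each $\epsilon\in(0,1)$ there is an $M<\infty$ such that, for all $n\ge1$ and $N\ge1$,
$$e_n(N)\le3\epsilon+e_0(1)\,\mathbb P\big(\Pi_n\log N<Mn^3,\ \ \Pi_kL_k<Mk^3\text{ for }1\le k<n\big).$$

*Proof.* By separability, choose $c_0\ge1$ with $e_0(\exp c_0)\le\epsilon$. Set $\eta_0=0$ and, for $k\ge1$,
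$$\eta_k=\frac{\epsilon}{k(k+1)},\qquad c_k=(1+\eta_k)c_{k-1}+\frac1{\eta_k}.$$
Then $\sum_k\eta_k=\epsilon$, and for some $M$ we have $1/\eta_k\le c_k\le Mk^3/2$ for all $k\ge1$.

For $B\ge0$, let $f_k(B)=e_k(\exp(c_kB))$, which is nonincreasing in $B$. Put $B_k^*=L_k/(2c_k)$ if $k\ge1$ and this ratio is at least 1, and put $B_k^*=0$ otherwise. Let $\tau_k(s)=s$ if $s\ge\max(1,B_k^*)$ and $\tau_k(s)=B_k^*$ otherwise. We claim that
$$f_k(B)\le\mathbb E\,f_{k-1}\big(\tau_{k-1}(W_kB)\big)+\eta_{k-1}+\eta_k. \tag{B.1}$$

To prove this, write $X_k=\sum_iw_i\delta_{x_i}$. Call $i$ *heavy* if $w_iB\ge\max(1,B_{k-1}^*)$ and *light* otherwise. Set $j_i=\lfloor w_iB/\eta_k\rfloor\ge1$ for heavy $i$ and $j_i=0$ for light $i$. Fix optimal approximating sets $\mathcal C_j\subset\mathbf P_{k-1}$ subject to
$$|\mathcal C_0|\le\exp(c_{k-1}B_{k-1}^*),\qquad|\mathcal C_j|\le\exp\{c_{k-1}(j+1)\eta_k\}\quad(j\ge1).$$
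If the infima are not attained, use an arbitrarily small common excess. Let $z_i$ be the point of $\mathcal C_{j_i}$ nearest to $x_i$. Let $\mu$ be the law of the point of $\mathcal C_0$ nearest to a draw from $\nu_{k-1}$, with a fixed rule for ties. We modify $X_k$ in three steps.

1. Replace each $x_i$ by $z_i$. Because $(j_i+1)\eta_k\ge w_iB$ for heavy $i$, the expected cost is at most $\mathbb E\sum_iw_if_{k-1}(\tau_{k-1}(w_iB))$. This is the first term in (B.1).

2. Replace $\sum_{\rm light}w_i\delta_{z_i}$ by $(\sum_{\rm light}w_i)\mu$. Given the weights, the light $z_i$ are iid from $\mu$. The distance $d_k$ is bounded by total variation, so the Cauchy–Schwarz inequality bounds the expected cost by
$$\tfrac12\Big(\mathbb E\sum_iw_i^2\Big)^{1/2}\sum_{z\in\mathcal C_0}\sqrt{\mu(z)\{1-\mu(z)\}}\le\tfrac12\big\{e^{-L_{k-1}}(|\mathcal C_0|-1)\big\}^{1/2}.$$
This is 0 if $B_{k-1}^*=0$. Otherwise it is at most $\frac12e^{-L_{k-1}/4}\le\frac12e^{-c_{k-1}/2}\le1/c_{k-1}\le\eta_{k-1}$.

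3. Round each heavy weight down to $j_i\eta_k/B$, and assign the excess to $\mu$. A heavy weight loses at most $\eta_k/B\le\eta_kw_i$, so the cost is at most $\eta_k$.

The resulting measure is determined by the list of pairs $(j_i,z_i)$ for the heavy atoms. These $j_i$ form a possibly empty sequence of positive integers with sum at most $B/\eta_k$, and there are at most $2^{B/\eta_k}$ such sequences. For each of them there are at most $\exp\{c_{k-1}(1+\eta_k)B\}$ choices of the $z_i$, because $(j_i+1)\eta_k\le(1+\eta_k)w_iB$. The number of possible measures is therefore at most $\exp(c_kB)$. This proves (B.1).

Now $f_0(B)\le\epsilon+e_0(1)\mathbf 1_{(B<1)}$. Also, by the definition of $\tau_{k-1}$ and because $\Pi_{k-1}\le1$, the inequality $\Pi_{k-1}\tau_{k-1}(W_kB)<1$ implies both $\Pi_kB<1$ and $\Pi_{k-1}B_{k-1}^*<1$. Induction using (B.1) gives
$$f_n(B)\le\epsilon+\sum_{k=1}^n(\eta_{k-1}+\eta_k)+e_0(1)\,\mathbb P\big(\Pi_nB<1,\ \ \Pi_kB_k^*<1\text{ for }k<n\big).$$
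For $k\ge1$, $\Pi_kB_k^*<1$ implies $\Pi_kL_k<2c_k$, whether or not $B_k^*=0$. Taking $B=(\log N)/c_n$ completes the proof. ∎

*Proof of Theorem 1 when $S=\infty$.* Take $N=1$. By Lemma A.1, the probability in Proposition B.1 tends to 0. Hence $\rho\le3\epsilon$ for every $\epsilon$, and $\Delta\le2\rho=0$. ∎

## APPENDIX C: A LOWER BOUND

The following inequality limits the extent to which a joint descent can be steered into a rare set.

**Proposition C.1.** Let $0<p<1$, and let $A\subset\Theta^2$ be a Borel set with $H\{\theta:(\theta,y)\in A\}\le p$ for every $y$. Let $n\ge1$, $b_0=1$, and $b_1,\ldots,b_n>0$. Consider any joint descent in which $X_n\sim\nu_n$ and $Y_n$ lies in a fixed set $\mathcal C$ of at most $N$ points, where $Y_n$ may depend on $X_n$. Then
$$\mathbb P\{(X_0,Y_0)\in A\}\le\mathbb P(\Pi_k>b_k\text{ for some }k\le n)+\frac{\log2+b_n\log N+\sum_{k=1}^nb_{k-1}h_k}{\log(1/p)}.$$

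*Proof.* Represent $X_n$ by its stick-breaking tree, with root $o$ at level $n$ and leaves at level 0. Each vertex $v\ne o$ has a weight $w_v>0$ relative to its parent. Its mass $m_v$ is the product of the weights along the path from $o$ to $v$, and $m_o=1$. The leaves carry labels $x_v$ that are iid from $H$ and independent of the weights. Every other vertex carries the measure $x_v=\sum_uw_u\delta_{x_u}$, summed over its children $u$, and $x_o=X_n$.

Call a leaf *regular* if, for each $k\le n$, the product of the $k$ weights nearest to it on its path is at most $b_k$. Let $m_v^-$ be the total mass of the irregular leaves at or below $v$. Let $\bar m_v$ be the largest mass of a regular leaf at or below $v$, or 0 if there is none. Along a path chosen according to mass, the weights are distributed as $W_1,\ldots,W_n$. Moreover, $\bar m_v\le b_{k-1}m_v$ for $v$ at level $k-1$. Consequently,
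$$\mathbb E(m_o^-)=\mathbb P(\Pi_k>b_k\text{ for some }k\le n),\qquad\mathbb E\sum_{v\ne o}\bar m_v\log\frac1{w_v}\le\sum_{k=1}^nb_{k-1}h_k. \tag{C.1}$$

For $s>0$, let $T_s=\{v:\bar m_v>s\}$. This is a finite tree that depends only on the weights, and it is empty for $s\ge b_n$. Put $\lambda=\log(1/p)$. Define $F_{v,s}\equiv1$ for $v\notin T_s$, and $F_{v,s}(y)=\exp\{\lambda\mathbf 1_A(x_v,y)\}$ for a leaf $v\in T_s$. For the remaining vertices, define
$$F_{v,s}(y)=\prod_{u\in T_s,\ u\text{ a child of }v}\frac1{w_u}\int F_{u,s}(z)\,y(dz).$$
All of these functions are at least 1.

Let $\phi(x,y)$ be the probability that the descent started from $(x,y)$ ends in $A$. We claim that, for every vertex $v$ and every $y$ at the same level,
$$\lambda\{m_v\phi(x_v,y)-m_v^-\}\le\int_0^\infty\log F_{v,s}(y)\,ds. \tag{C.2}$$
For a regular leaf the two sides are equal, and for an irregular leaf the left side is at most 0.

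For any other $v$, write the coupling of $x_v$ and $y$ as $\sum_uw_u\,\delta_{x_u}\otimes q_u$, where the $q_u$ are probability measures. Because $\sum_uw_uq_u=y$, we have $q_u\le y/w_u$. The induction hypothesis and Jensen's inequality give
$$\begin{aligned}\lambda\{m_v\phi(x_v,y)-m_v^-\}&=\sum_u\int\lambda\{m_u\phi(x_u,z)-m_u^-\}\,q_u(dz)\\&\le\int_0^\infty\sum_{u\in T_s}\int\log F_{u,s}(z)\,q_u(dz)\,ds\\&\le\int_0^\infty\sum_{u\in T_s}\log\Big\{\frac1{w_u}\int F_{u,s}(z)\,y(dz)\Big\}ds,\end{aligned}$$
where the sums run over children of $v$. This proves (C.2). At the root it yields
$$\lambda\Big\{\max_{y\in\mathcal C}\phi(X_n,y)-m_o^-\Big\}\le\int_0^{b_n}\log\sum_{y\in\mathcal C}F_{o,s}(y)\,ds. \tag{C.3}$$

Now condition on all the weights. For a leaf $v\in T_s$ and fixed $y$, the mean of $F_{v,s}(y)$ is at most $1+pe^\lambda=2$. Disjoint subtrees have independent labels. Induction and Fubini's theorem therefore show that, for fixed $y$,
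$$\mathbb E\{F_{o,s}(y)\mid\text{weights}\}\le2^{\ell(s)}\prod_{v\in T_s\setminus\{o\}}w_v^{-1},$$
where $\ell(s)$ is the number of leaves in $T_s$. The integral of $\ell(s)$ is the total mass of the regular leaves, so it is at most 1. By Jensen's inequality, the conditional mean of the right side of (C.3) is at most
$$b_n\log N+\log2+\sum_{v\ne o}\bar m_v\log(1/w_v).$$
The result follows from (C.1) and $\mathbb P\{(X_0,Y_0)\in A\}=\mathbb E\,\phi(X_n,Y_n)$. ∎

We now return to DP weights.

**Corollary C.1.** Suppose that $S<\infty$ almost surely. For every $\eta>0$ there is a $p>0$, depending only on $\eta$ and the precisions, such that in the setting of Proposition C.1,
$$\mathbb P\{(X_0,Y_0)\in A\}\le\eta+\mathbb P(\Pi_n\log N>1)\quad\text{for all }n\ge1,\ N\ge1.$$

*Proof.* By Lemma A.1, choose $R$ with $\mathbb P(\sup_kk^2\Pi_kL_k>R)\le\eta/2$. Take $b_k=R/(k^2L_k)$ for $1\le k<n$. Take $b_n=1/\log N$, or $b_n=1$ if $N=1$. Because $h_{k+1}\le1+L_k$ and $L_k\ge\log(1+a)$, the numerator in Proposition C.1 is bounded uniformly in $n$ and $N$. Choose $p$ so that the fraction is at most $\eta/2$. ∎

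*Proof of Theorem 1 when $S<\infty$.* Choose a Borel set $\Theta'$ with $0<H(\Theta')<1$. Then $X_1(\Theta')$ has a beta distribution, so $\nu_1$ is nonatomic. It follows that
$$\sup_y\mathbb P\{d_1(X_1,y)\le r\}^2\le\mathbb P(D_1\le2r)\to0\quad\text{as }r\to0.$$
Shift by 1 and apply Corollary C.1 with $\eta=1/2$, $N=1$, and $A=\{d_1\le r\}$, for a sufficiently small $r>0$. For every $n\ge2$ and $y\in\mathbf P_n$, the optimal descent from $(X_n,y)$ satisfies
$$\mathbb E\,d_n(X_n,y)=\mathbb E\,d_1(X_1,Y_1)\ge r/2.$$
Hence $\Delta\ge r/2$. ∎

## APPENDIX D: THE GAUSSIAN PROFILE

Here $\alpha_n=\alpha$, so the value of $p$ in Corollary C.1 is the same for every shift. To identify the constant in Theorem 2, we first show that a draw is rarely much closer than $\rho$ to any fixed point.

**Lemma D.1.** For every $c<\rho$, $\ \sup_y\mathbb P\{d_k(X_k,y)\le c\}\to0$ as $k\to\infty$.

*Proof.* Let $c^*\in[0,1]$ be the supremum of the real numbers $c$ for which the conclusion holds. We must show that $\rho\le c^*$. Fix $\epsilon\in(0,1/8)$. There is an $\eta>0$ such that, for infinitely many $n$, some $y_n\in\mathbf P_n$ satisfies $\mathbb P(\Omega_n)\ge\eta$, where
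$$\Omega_n=\{d_n(X_n,y_n)\le c^*+\epsilon^2\}.$$
We consider only these $n$. Take $p$ from Corollary C.1 with tolerance $\eta\epsilon^2$. Choose $k_0$ so that $\sup_y\mathbb P\{d_k(X_k,y)\le c^*-\epsilon^2\}\le p/2$ for $k\ge k_0$.

Call $y\in\mathbf P_k$ *accessible* if $\mathbb P\{d_k(X_k,y)\le c^*+\epsilon\}\ge p/2$, and define
$$A_k=\{(x,y):d_k(x,y)\le c^*-\epsilon^2\}\cup\{(x,y):y\text{ is inaccessible},\ d_k(x,y)\le c^*+\epsilon\}.$$
For $k_0\le k<n$ and each fixed $y$, the section of $A_k$ has $\nu_k$-measure at most $p$.

Run the optimal descent from $(X_n,y_n)$. Corollary C.1, shifted by $k$ and with $N=1$, gives $\mathbb P\{(X_k,Y_k)\in A_k\mid\Omega_n\}\le\epsilon^2$. Pointwise,
$$d_k(x,y)\ge c^*-\epsilon^2+\epsilon\mathbf 1_{(y\text{ inaccessible})}-2\,\mathbf 1_{A_k}(x,y).$$
The martingale property gives $\mathbb E\{d_k(X_k,Y_k)\mid\Omega_n\}\le c^*+\epsilon^2$. Also, the chain $(Y_k)$ is independent of $X_n$, because it starts at a fixed point and $Y_{k-1}$ has conditional law $Y_k$ given the whole past. Combining these facts,
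$$\mathbb P(Y_k\text{ is inaccessible})\le4\epsilon. \tag{D.1}$$

The law of $Y=(Y_k)$ is the same under every descent from $(X_n,y_n)$. Thus (D.1) also holds for the descent with product couplings, in which the two chains are independent. Under that descent, let $Z$ count the levels $k_0\le k<n$ at which $d_k(X_k,Y_k)\le c^*+\epsilon$.

By (D.1) and Markov's inequality, at least half of these $Y_k$ are accessible with probability at least $1-8\epsilon$. On that event, $\mathbb E(Z\mid Y)\ge p(n-k_0)/4$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb V(Z\mid Y)\le\sum_{k,l<n}(1+\alpha)^{-|k-l|/2}=O(n).$$
Chebyshev's inequality now gives $\mathbb P(Z=0)\le8\epsilon+o(1)$. Stop the submartingale $d_k(X_k,Y_k)$ at the first level counted by $Z$, or at level 0 if there is none. Optional stopping yields
$$\rho\le\mathbb E\,d_n(X_n,y_n)\le c^*+9\epsilon+o(1).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

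*Proof of Theorem 2.* The variables $-\log W_k$ are iid with mean $h$ and variance $\sigma^2$. For fixed $j$ and $M$, the central limit theorem gives
$$\mathbb P(\Pi_{n-j}\log N_n<Mn^3)\to1-\Phi(t),\qquad\mathbb P(\Pi_{n-j}\log N_n>1)\to\Phi(t).$$
Proposition B.1, shifted by $j$, implies that $\limsup_ne_n(N_n)\le3\epsilon+e_j(1)\{1-\Phi(t)\}$. Letting $\epsilon\to0$ and $j\to\infty$ proves the upper bound.

For the lower bound, fix $0<c<\rho$ and $\eta>0$, and take $p$ from Corollary C.1. By Lemma D.1, choose $j$ with $\sup_y\mathbb P\{d_j(X_j,y)\le c\}\le p$. Given a set $\mathcal C$ of at most $N_n$ points, let $Y_n$ be its point nearest to $X_n$, and run the optimal descent. Corollary C.1, shifted by $j$, gives
$$\mathbb E\,d_n(X_n,\mathcal C)=\mathbb E\,d_j(X_j,Y_j)\ge c\,\{1-\eta-\mathbb P(\Pi_{n-j}\log N_n>1)\}.$$
The bound is uniform in $\mathcal C$. Let $n\to\infty$, and then $\eta\to0$ and $c\to\rho$. ∎

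*Proof of Corollary 1.* (a) Let $h^K$ be the expected entropy of the truncated weights. Truncation merges the atoms $K,K+1,\ldots$. Their total mass has mean $\{\alpha/(1+\alpha)\}^{K-1}$, and their renormalized weights are an independent copy of the original sequence. The grouping rule for entropy gives
$$h=h^K+\{\alpha/(1+\alpha)\}^{K-1}h,$$
so $h^K<h$. Take $\log\log N_n=n(h+h^K)/2$. Proposition B.1 for the truncated weights and the law of large numbers provide sets $\mathcal C_n$ of at most $N_n$ points with $\mathbb E\,d_n(X_n^K,\mathcal C_n)\to0$. By the triangle inequality and Theorem 2 with $t=-\infty$,
$$\mathbb E\,d_n(X_n,X_n^K)\ge e_n(N_n)-\mathbb E\,d_n(X_n^K,\mathcal C_n)\to\rho.$$

(b) Randomization does not reduce Bayes risk, and a nonrandomized estimator takes at most $2^{m_n}$ values. The Bayes risk therefore lies between $e_n(2^{m_n})$ and $e_n(1)$, and both tend to $\rho$. ∎
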